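# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR OFF-POLICY EVALUATION WITH OUTCOME-DEPENDENT OBSERVATION TIMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Lu, Yang and Bandyopadhyay (2026) estimate the integrated reward of a policy by inserting a fitted modulated renewal model into a spline Bellman equation. Their main theorem gives asymptotic normality when either the number or the length of the trajectories grows. We prove this limit, under their conditions on the spline dimension and the bandwidth, from one elementary moment bound and two textbook results on scalar martingales. We use no matrix concentration inequality, no weak convergence of processes and no existing limit theory for the Cox model. The printed statement needs two repairs at the ends of the window on which the intensity is fitted, and we make both explicit.

*Key words and phrases:* Martingale, modulated renewal process, policy evaluation, sieve estimation, U-statistic.

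## 1. Introduction

Off-policy evaluation infers the value of one policy from trajectories generated by another. For regularly spaced decisions, Shi et al. (2022) proved that a spline estimator of the value is asymptotically normal once the total number of transitions diverges. Their main tool is a spectral-norm concentration bound for dependent random matrices. Wang et al. (2025) extended the result to missing data, and Zhao et al. (2026) adapted the concentration argument to additive models.

Theorem 1 of Chen et al. (2026) treats outcome-dependent decision times. Three further estimates then enter the Bellman equation: a Cox coefficient, a Breslow estimator, and a kernel intensity estimator in a denominator. All are computed from the same dependent data, and the usual counting-process martingale theory does not apply on the gap-time scale (Oakes and Cui, 1994). Accordingly, the theorem also draws on conditions from the theory of modulated renewal processes (Pons and de Turckheim, 1988; Lin et al., 2013).

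In this paper, we give a direct proof based on three observations. First, only one linear functional of the spline coefficients matters, so second moments control all the random matrices. Second, the Cox estimating equations turn each plug-in error into a martingale through a single projection, so crude rates for the fitted model suffice. Finally, one fourth-moment bound at the data points both keeps the kernel denominator away from zero and controls its Taylor remainder.

Several ingredients are borrowed. Second-moment bounds for series estimators appear in Newey (1997). The counting in Lemma 1 is that of Yoshihara (1976), and the concavity argument in Lemma 2 is that of Andersen and Gill (1982). Projection on the scores of the Cox model is standard (Bickel et al., 1993), and the transform $f^\circ$ below is studied by Efron and Johnstone (1990). For independent data, Delyon and Portier (2016) expand an inverse kernel estimate about its mean and isolate a degenerate U-statistic, a step they credit to Vial.

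We keep the estimand and all the rate conditions of Chen et al. (2026), with any measurable policy and any reference distribution. Three qualifications apply.

1. Their supplement, which contains their regularity conditions, variance formula and proof, was not available to us. Section 3.4 restates the conditions from their main text, their earlier preprint and Shi et al. (2022), with standard assumptions on the Cox model and kernel. Our comparison of methods rests on the same sources.
2. Their intensity is fitted only on a window $[0,\tau]$, so the printed estimator needs a convention for longer gaps. Ours is given in Section 3.2.
3. Their kernel has a bias at the ends of this window. We prove the limit with this bias displayed and show that normalizing the kernel removes it. Section 4 shows that it cannot always be ignored.

## 2. Framework

### 2.1 Value function

At times $0=T_0<T_1<\cdots$ we observe a state $S_k\in\mathbb R^d$, the preceding gap $X_k$, and an action $A_k$ from a finite set. For a generic transition, write
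$$W=(S_k,X_k,A_k),\qquad S'=S_{k+1},\qquad X'=X_{k+1},\qquad H=(W,S').$$
Let $R$ be the reward recorded at $T_{k+1}$, and put $O=(H,X',R)$. For a target policy $\pi$, a discount $\gamma\in(0,1)$ and a reward process $R(t)$, define
$$Q(w)=E^\pi\Big\{\int_0^\infty\gamma^tR(t)\,dt\,\Big|\,(S_0,X_0,A_0)=w\Big\},\qquad V(s,x)=\sum_a\pi(a|s,x)Q(s,x,a).$$
The estimand is $V(\mathcal G)=\int V\,d\mathcal G$ for a reference distribution $\mathcal G$.

### 2.2 Assumptions

(A1) Given the past and $W$, the law of $S'$ depends only on $W$.

(A2) Given the past and $H$, the gap $X'$ has a distribution function $F(x|H)$ with hazard $\lambda(x|H)$. We write $\bar F=1-F$.

(A3) For a bounded function $r$, $R(T_k+x)=r(H,x)$ when $0<x\le X'$. The recorded reward $R$ is bounded. Given the past and $(H,X')$, its law depends only on $(H,X')$ and has mean $r(H,X')$.

Chen et al. (2026, Section 3.1) take $R(t)$ to be determined by the past and $S'$. Their (A3) is then the noiseless case $R=r(H,X')$ of ours.

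## 3. Off-policy evaluation

### 3.1 Reformulation

The data are $n$ independent trajectories of nonrandom lengths $K_i$, generated by a fixed Markov behavior policy. List their $N=\sum_iK_i$ transitions as $O_1,\dots,O_N$, one trajectory after another. Put
$$\mathbb Pf=N^{-1}\sum_jf(O_j),\qquad Pf=N^{-1}\sum_jEf(O_j).$$
Estimators are held fixed under both operators. Positive constants $c,C$ do not depend on $N$.

Let $R_0=\gamma^{X'}R/\lambda(X'|H)$ and $\varphi(H,x)=\gamma^xV(S',x)$. Since $dF=\lambda\bar F\,dx$,
$$E(R_0\mid H)=\int\gamma^xr\bar F\,dx=E\Big(\int_0^{X'}\gamma^xr\,dx\,\Big|\,H\Big).$$
Splitting the integral that defines $Q$ at the first visit therefore gives the Bellman equation
$$E(\varepsilon\mid W)=0,\qquad \varepsilon=R_0+\int\varphi\,dF-Q(W).\tag{3.1}$$

### 3.2 Modulated renewal process model

For a prespecified vector $Z=Z(H)$, assume
$$\lambda(x|H)=\omega\lambda_0(x),\qquad \omega=\exp(\beta_0^\top Z).\tag{3.2}$$
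Let $\Lambda_0(x)=\int_0^x\lambda_0$, $Y(x)=I(X'\ge x)$ and $\hat\omega=\exp(\hat\beta^\top Z)$. On $[0,\tau]$, the Cox and Breslow estimators solve
$$\mathbb P\{dI(X'\le x)-Y\hat\omega\,d\hat\Lambda_0\}=0,\qquad \mathbb P\int_0^\tau Z\{dI(X'\le x)-Y\hat\omega\,d\hat\Lambda_0\}=0.\tag{3.3}$$

Let $K_b(x,u)=K\{(u-x)/b\}/\{b\,c_b(x)\}$ on $[0,\tau]^2$, and let it be zero elsewhere. The *plain* kernel, printed in Chen et al. (2026), has $c_b=1$. The *normalized* kernel has $c_b(x)=b^{-1}\int_0^\tau K\{(u-x)/b\}\,du$. For compactly supported $K$, the two differ only within $O(b)$ of $0$ and $\tau$. For $x\le\tau$, put
$$\hat\lambda_0(x)=\int K_b(x,u)\,d\hat\Lambda_0(u),\qquad \lambda_b(x)=\int K_b(x,u)\,d\Lambda_0(u).$$

Gaps longer than $\tau$ have positive probability. For compactly supported $K$, the printed $\hat\lambda_0$ vanishes beyond $\tau+O(b)$, so the inverse weights there are undefined. We treat the baseline outside the window as given:
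$$\hat\lambda_0=\lambda_b=\lambda_0\quad\text{and}\quad d\hat\Lambda_0=d\Lambda_0\qquad\text{for }x>\tau.\tag{3.4}$$
This requires no knowledge of $\lambda_0$ when the window contains all the gaps; see Remark 1. Finally, set
$$\hat F=1-e^{-\hat\omega\hat\Lambda_0},\qquad \hat R=\frac{\gamma^{X'}R}{\hat\omega\hat\lambda_0(X')},\qquad R_b=\frac{\gamma^{X'}R}{\omega\lambda_b(X')}.$$

### 3.3 Policy evaluation

After a fixed change of coordinates, let $(s,x)$ range over the unit cube. Let $\Phi_L$ consist of $L$ tensor-product B-splines of fixed order greater than $p$, on quasi-uniform knots, each with unit $L^2$ norm. We use three standard facts (Schumaker, 2007):

- $\|\Phi_L\|^2\le CL$.
- The Gram matrix has eigenvalues in $[c,C]$.
- Each function in a Hölder ball of order $p$ is uniformly within $CL^{-p/(d+1)}$ of the span.

Let $\xi(s,x,a)$ have $\Phi_L(s,x)$ in block $a$ and zeros elsewhere. Write $\xi=\xi(W)$ and
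$$\xi_\pi(s,x)=\sum_a\pi(a|s,x)\xi(s,x,a),\qquad \zeta=\int\xi_\pi\,d\mathcal G,\qquad U=\int\gamma^x\xi_\pi(S',x)\,dF.$$
Define $\hat U$ in the same way from $\hat F$. The estimator is given by
$$\hat D=\mathbb P\,\xi(\xi-\hat U)^\top,\qquad \hat\theta=\hat D^{-1}\mathbb P\,\xi\hat R,\qquad \hat V(\mathcal G)=\zeta^\top\hat\theta.$$
We put $D=P\,\xi(\xi-U)^\top$.

### 3.4 Asymptotic properties

We first define the variance. For a vector function $f(H,x)$ and $x\le\tau$, let
$$s_0(x)=P(\omega\bar F),\qquad \langle f\rangle(x)=P(f\omega\bar F)/s_0(x),\qquad \Sigma=P\int_0^\tau(Z-\langle Z\rangle)^{\otimes2}\,dF,$$
$$\Pi f=\langle f\rangle+\Big\{P\int(f-\langle f\rangle)Z^\top dF\Big\}\Sigma^{-1}(Z-\langle Z\rangle).$$
Both $\langle f\rangle$ and $\Pi f$ are zero for $x>\tau$. Further, let
$$f^\circ(H,x)=f(H,x)-E\{f(H,X')\mid H,X'>x\},\qquad q_0(H,x)=\gamma^xr(H,x)/\lambda(x|H),$$
and $M(x)=I(X'\le x)-\int_0^xY\omega\,d\Lambda_0$. For $g=g(W)$, define
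$$\psi(g)=g\varepsilon+\int_0^\tau\Pi\{g(\varphi^\circ-q_0)\}\,dM,$$
which is linear in $g$. The variance and the smoothing bias are given by
$$\Omega=P\,\psi(\xi)^{\otimes2},\qquad \sigma^2=\zeta^\top D^{-1}\Omega(D^\top)^{-1}\zeta,\qquad B=\zeta^\top D^{-1}P\,\xi(R_b-R_0).$$

The regularity conditions are as follows. Our (C1)–(C3) take the place of (C1)–(C6) in Chen et al. (2026).

(A4) As functions of $(s,x)$, the mean $E\{R_0\mid W=(s,x,a)\}$ and the transition density of $(S',X')$ lie in a fixed Hölder ball of order $p$.

(A5) The chain $(S_k,X_k)$ has an invariant law $\mu$. Its invariant and initial densities are bounded away from $0$ and $\infty$.

(A6) $\lambda_{\min}[P\{\xi^{\otimes2}-E(U|W)^{\otimes2}\}]\ge c$.

(A7) If the $K_i$ are unbounded, the chain is geometrically ergodic. That is, the $\mu$-average of the total variation distance between its $l$-step law and $\mu$ is at most $C\rho^l$, where $\rho<1$.

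(C1) $Z$ is bounded, $\lambda_0\ge c$, and $\lambda_0$ is twice continuously differentiable on $[0,\tau]$.

(C2) $K$ is a bounded symmetric probability density with finite variance.

(C3) $\lambda_{\min}(\Sigma)\ge c$ and $\lambda_{\min}(\Omega)\ge c$.

**Theorem 1.** *Assume (A1)–(A7), (C1)–(C3), model (3.2) and convention (3.4). Let $N\to\infty$ with*
$$L\ll N^{1/2}/\log N,\qquad L^{2p/(d+1)}\gg N(1+\|\zeta\|^{-1})^2,\qquad Nb^4\to0,\qquad Nb^2\to\infty.$$
*Then, for either kernel, $N^{1/2}\sigma^{-1}\{\hat V(\mathcal G)-V(\mathcal G)-B\}\xrightarrow{d}\mathcal N(0,1)$. Consequently,*
$$N^{1/2}\sigma^{-1}\{\hat V(\mathcal G)-V(\mathcal G)\}\xrightarrow{d}\mathcal N(0,1)\tag{3.5}$$
*if and only if $B=o(\sigma N^{-1/2})$. This always holds for the normalized kernel. It holds for the plain kernel if $|r(H,x)|\le C\min(x,\tau-x)$ on $[0,\tau]$.*

The limit (3.5) is the conclusion of Chen et al. (2026). Only $N$ has to diverge, and $\mathcal G$ may be a point mass. The proof is given in the Supplementary Material below.

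*Remark 1.* Suppose a visit is forced whenever a gap reaches $\tau$. Represent the gap as $\min(X',\tau)$, where the latent $X'$ has $\lambda_0=1$ beyond $\tau$. Replace $x$ by $\min(x,\tau)$ in $\varphi$ and in the integrand of $U$, and set $r$ and $R$ to zero beyond $\tau$. Densities and spline norms now refer to Lebesgue measure with an added unit atom at $\tau$ in the gap coordinate. Equation (3.1) and the proof are unchanged. The estimator uses the data alone: forced visits have reward weight zero, and $\hat F$ puts its remaining mass at $\tau$.

## 4. An example

We show that (3.5) can fail for the plain kernel. Take one action, independent uniform states on $[0,1]$, and independent standard exponential gaps, with coordinates $(s,1-e^{-x})$. Let $Z=S_k$, $\beta_0=0$, $R=r=S'$ and $\mathcal G=\mu$.

Condition (A6) holds because $U^{\otimes2}\preceq E(\gamma^{2X'})P\xi^{\otimes2}$. Since $Q$ is constant, $\psi(\xi)$ equals $\xi\gamma^{X'}(S'-1/2)$ plus a function of $(W,X')$. Hence $\Omega\succeq E(\gamma^{2X'})P\xi^{\otimes2}/12$. The other conditions are immediate. Also $\sigma\le C$, since $\zeta=P\xi$, $D^{-1}$ and $\Omega$ have bounded operator norms.

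Write the constant function $1$ as $\xi^\top\theta_1$. Then $D\theta_1=(1-E\gamma^{X'})P\xi$ and $\zeta^\top\theta_1=1$. Since $1-\lambda_b(x)\ge\int_{x/b}^\infty K$ on $[0,\tau]$,
$$B=\frac{1}{2(1-E\gamma^{X'})}\int_0^\tau\gamma^xe^{-x}\Big\{\frac1{\lambda_b(x)}-1\Big\}dx\ \ge\ cb.$$
Thus $N^{1/2}B/\sigma\to\infty$ for every permitted bandwidth.

## 5. Discussion

Mixing enters the proof only through Lemma 1, so many short trajectories and a few long ones need no separate treatment. Conditions (A4) and (A6) serve only to approximate $Q$ and to bound $D$ and $D^{-1}$. Any variants with those consequences can replace them. We have not treated estimation of an unknown baseline beyond $\tau$, which would require a growing window.

## Supplementary material

Test functions below are nonrandom, may depend on $N$, and take values in Euclidean spaces of any dimension. Matrices carry the Frobenius norm unless stated otherwise. We write $A\simeq A'$ if $\|A-A'\|=o_p(N^{-1/2})$, and call such a difference negligible. Put $\delta_N=N^{-1/3}(\log N)^{1/2}$, so that $\delta_N^2$ is negligible.

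By (C1) and (C2), the functions $\omega$, $\bar F$, $s_0$, $c_b$ and $\lambda_b$ lie in $[c,C]$ on $[0,\tau]$. Given $O_1,\dots,O_{j-1}$ and $H_j$, the gap $X'_j$ has density at most $C$ on $[0,\tau]$. Under the same conditioning, $\int_0^\tau f(H_j,x)\,dM_j$ has mean zero and second moment at most $C\int_0^\tau\|f\|^2dx$.

### S1. A moment bound

**Lemma 1.** *Let $1\le\kappa\le N$ and $\|h\|\le CN$. Suppose that $E\|h(O_i,O_j)\|^2\le C\kappa$ for $i\ne j$, and also for all $i,j$ when $O_j$ is replaced by an independent copy. Suppose that $E\|h(O_i,O_i)\|^2\le C\kappa^2$. Then*

(a) $E\|(\mathbb P-P)h(\cdot,O_j)\|^2\le C\kappa\log N/N$ *for every $j$;*

(b) $E\|\{(\mathbb P-P)\otimes(\mathbb P-P)\}h\|\le C(\kappa^{1/2}\log N+\kappa)/N$.

Part (a) includes functions of a single transition.

*Proof.* By (A5), the law of each $(S_k,X_k)$ is at most $C\mu$. By (A7), the joint law of $(O_i)_{i\le t}$ and $(O_i)_{i>t+l}$ is therefore within $C\rho^l$ of the product of its marginals in total variation. If the $K_i$ are bounded, these blocks are independent for large $l$. Take $l$ to be a large multiple of $\log N$ and apply this on both sides of $i$. Making $O_i$ independent of $(O_{i'}:|i'-i|>l)$ then changes their joint law by at most $N^{-4}$.

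For (b), the statistic is $N^{-2}\sum_{i,j}h_{ij}$, where $h_{ij}$ is $h(O_i,O_j)$ centered in each argument under its marginal law. The diagonal contributes at most $C\kappa/N$. Expand the squared norm of the remaining sum. If one of $i,j,i',j'$ is farther than $l$ from the other three, centering gives $Eh_{ij}^\top h_{i'j'}=O(N^{-2})$. There are $O(N^2l^2)$ other quadruples, and each contributes at most $C\kappa$.

For (a), center only in the first argument. The term $i=j$ contributes $C\kappa^2/N^2$. In the square of the remaining sum, a pair $i,i'$ contributes $O(N^{-2})$ unless $i$ is within $l$ of $i'$ or $j$. There are $O(Nl)$ such pairs, and each contributes at most $C\kappa$. ∎

For bounded $f$, it follows that
$$\sup_{t\le\tau}\|(\mathbb P-P)\{f(O)I(X'\le t)\}\|=O_p(\delta_N).\tag{S.1}$$
Indeed, summing (a) over a regular grid of order $N^{1/3}$ points bounds the maximum on the grid. Each cell has $P$-mass $O(N^{-1/3})$, so the case $f=1$ shows that the largest $\mathbb P$-mass of a cell is $O_p(\delta_N)$. This bounds the variation between grid points. The same argument applies to $I(X'\ge t)$.

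### S2. Rates for the fitted intensity

Write $\Delta_\beta=\hat\beta-\beta_0$, $\Delta=\hat\Lambda_0-\Lambda_0$ and $\hat s_0=\mathbb P(Y\hat\omega)$. By (3.4), $d\Delta$ is carried by $[0,\tau]$. There, (3.3) gives $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1(t)=(\mathbb P-P)\frac{I(X'\le t)}{s_0(X')},\qquad d\Delta_2=(1-\hat s_0/s_0)\,d\hat\Lambda_0.$$

**Lemma 2.** *We have $\Delta_\beta=O_p(\delta_N)$ and $\sup_{x\le\tau}|\hat s_0-s_0|=O_p(\delta_N)$. For bounded $a(x)$, $\sup_t\|\int_0^ta\,d\Delta\|=O_p(\delta_N)$. Moreover,*
$$\sum_j(\hat\lambda_0-\lambda_b)^4(X_j')=o_p(1).\tag{S.2}$$

*Proof.* By (S.1), the averages $\mathbb P(YZ^{\otimes i}e^{\beta^\top Z})$, $i=0,1,2$, are uniformly within $O_p(\delta_N)$ of their means at $\beta_0$. They are also locally Lipschitz in $\beta$. The averaged partial-likelihood score at $\beta_0$ is therefore
$$\mathbb P[I(X'\le\tau)\{Z-\langle Z\rangle(X')\}]+O_p(\delta_N).$$
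The first term has mean zero, so the score is $O_p(\delta_N)$. Likewise, the Hessian near $\beta_0$ is $-\Sigma+O_p(\delta_N+\|\beta-\beta_0\|)$. Concavity of the log partial likelihood gives the rate for $\Delta_\beta$, and hence for $\hat s_0$. The third claim follows from (S.1) for $\Delta_1$ and from $|d\Delta_2|\le O_p(\delta_N)\,d\hat\Lambda_0$.

For (S.2), let $\eta_i(x)=\int K_b(x,u)s_0(u)^{-1}dM_i(u)$. Both $\hat s_0/s_0$ and $\mathbb P(Y\omega)/s_0$ equal $1+O_p(\delta_N)$, and $K_b\ge0$. Hence, uniformly in $x$,
$$|\hat\lambda_0(x)-\lambda_b(x)|\le O_p(\delta_N)+O_p(1)\Big|N^{-1}\sum_i\eta_i(x)\Big|.$$
For fixed $x$, the $\eta_i(x)$ are martingale differences whose absolute values and conditional variances are at most $C/b$. Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) states that
$$E\Big(\sum\eta_i\Big)^4\le C\,E\Big[\Big\{\sum E(\eta_i^2\mid\text{past})\Big\}^2+\max\eta_i^4\Big].$$
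The right side is at most $CN^2/b^2$.

At the random point $x=X_j'$, split the sum into three parts. For $i>j$, the point belongs to the past, so the inequality applies directly. For $i<j$, first integrate out $X_j'$ using its bounded conditional density, and then apply the inequality at each fixed $x$. The term $i=j$ is at most $C/b$. Thus $E\{N^{-1}\sum_i\eta_i(X_j')\}^4\le C(Nb)^{-2}$. The sum in (S.2) is therefore $O_p\{N\delta_N^4+(Nb^2)^{-1}\}=o_p(1)$. ∎

### S3. Linearization

An *envelope* is a function $m(W)\le CL^{1/2}$ with $\max_jE\,m(W_j)^2\le C$. A function is *regular* if its norm is bounded by an envelope.

**Lemma 3.** *If $\|f(O,x)\|\le m(W)\{1+K_b(X',x)\}$ for an envelope $m$, then*
$$\int\mathbb Pf\,d\Delta\simeq\int Pf\,d\Delta=O_p(\delta_N),\qquad \int(\mathbb Pf)\,\Delta\,d\Delta\simeq0.$$

*Proof.* The function $a=Pf$ is bounded, so $\int a\,d\Delta=O_p(\delta_N)$. Put $\tilde f=(\mathbb P-P)f$ and
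$$h(O_i,O_j)=f(O_i,X_j')I(X_j'\le\tau)/s_0(X_j').$$
Integrating out the later of the two gaps shows that Lemma 1 applies with $\kappa=1/b$. Since $Nb^2\to\infty$, part (b) gives $\int\tilde f\,d\Delta_1\simeq0$. Part (a), applied to $h$ and to each $f(\cdot,x)$, gives
$$\delta_N\int_0^\tau\|\tilde f\|\,d(\hat\Lambda_0+\Lambda_0)=O_p\big[\delta_N\{\log N/(Nb)\}^{1/2}\big]\simeq0.$$
Hence $\int\tilde f\,d\Delta_2\simeq0$, which proves the first claim, and also $\int\tilde f\Delta\,d\Delta\simeq0$.

It remains to treat $\int a\Delta\,d\Delta$. The first claim, applied to $a(x)I(X'\le x)/s_0(X')$, gives $\int a\Delta_1\,d\Delta\simeq0$. By Fubini's theorem and Lemma 2,
$$\int a\Delta_2\,d\Delta=\int\Big(\int_{[u,\tau]}a\,d\Delta\Big)d\Delta_2(u)=O_p(\delta_N^2).\qquad∎$$

The first-order error in the fitted cumulative hazard is $J=\omega(\Delta+Z^\top\Delta_\beta\Lambda_0)$. Define $\Gamma(f)=P\int f\bar F\,dJ$.

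**Lemma 4.** *For regular $f(H,x)$ and $g(W)$, the function $\Pi f$ is bounded, and*

(a) $\Gamma(f)\simeq\mathbb P\int_0^\tau\Pi f\,dM=O_p(N^{-1/2})$;

(b) $\mathbb P\int f\,d(\hat F-F)\simeq\Gamma(f^\circ)$;

(c) $\mathbb P\,g(\hat R-R_0)\simeq P\,g(R_b-R_0)-\Gamma(gq_0)$.

*Proof.* Boundedness of $\Pi f$ follows from its definition and $Pm\le C$. Each part is a Taylor expansion, which we simplify by two rules.

- Terms in $\Delta_\beta\,d\Delta$ or $\Delta\,d\Delta$ are negligible, by Lemmas 2 and 3.
- In linear terms, $\mathbb P$ may be replaced by $P$. For terms in $d\Delta$, this is Lemma 3. For terms in $\Delta_\beta$ or $\Delta\,d\Lambda_0$, Lemmas 1(a) and 2 bound the error by $O_p\{\delta_N(\log N/N)^{1/2}\}$. Beyond $\tau$, the integrands carry a factor $e^{-c\Lambda_0}$, which is integrable against $d\Lambda_0$.

(a) The function $\Pi f$ is a function of $x$ plus a constant matrix times $Z$. The estimating equations (3.3) therefore give
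$$\mathbb P\int\Pi f\,dM=\mathbb P\int\Pi f\;Y(\hat\omega\,d\hat\Lambda_0-\omega\,d\Lambda_0).$$
Insert $\hat\omega=\omega(1+Z^\top\Delta_\beta)+O_p(\delta_N^2)$. By the two rules and $E(Y|H)=\bar F$, the right side is $\simeq\Gamma(\Pi f)$. The definition of $\Pi$ gives
$$P\{(f-\Pi f)\omega\bar F\}=0\ \text{ on }[0,\tau],\qquad P\int(f-\Pi f)Z^\top dF=0.$$
Hence $\Gamma(\Pi f)=\Gamma(f)$. The order $N^{-1/2}$ follows from orthogonality of martingale differences.

(b) There are almost surely no ties, so the jumps of $\hat\Lambda_0$ are uniformly $O_p(1/N)$. Thus $d\hat F=\{1+O_p(1/N)\}\hat\omega e^{-\hat\omega\hat\Lambda_0}d\hat\Lambda_0$. Expanding, uniformly in $(H,x)$,
$$d\hat F=\{\omega\bar F(1+Z^\top\Delta_\beta-J)+O_p(\delta_N^2)e^{-c\Lambda_0}\}(d\Lambda_0+d\Delta).$$
The two rules give $\mathbb P\int f\,d(\hat F-F)\simeq P\int f(\bar F\,dJ-J\,dF)$. By Fubini's theorem, this equals $\Gamma(f^\circ)$.

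(c) Let $e=(\hat\lambda_0-\lambda_b)(X')=\int K_b(X',u)\,d\Delta(u)$. By (S.2), $\max_j|e_j|=o_p(1)$. Hence, uniformly over the sample,
$$\hat R-R_b=-R_b\{Z^\top\Delta_\beta+e/\lambda_b(X')\}+O_p(1)(\delta_N^2+e^2).$$
Again by (S.2), $\mathbb P\|g\|e^2\le(\mathbb P\|g\|^2\,\mathbb Pe^4)^{1/2}\simeq0$.

Define $q_b=q_0$ beyond $\tau$, and for $u\le\tau$ define $q_b$ by
$$q_b(H,u)\,\omega\bar F(u|H)=E\Big\{\frac{R_bK_b(X',u)}{\lambda_b(X')}\,\Big|\,H\Big\}=\int K_b(x,u)\frac{\gamma^xr\bar F\lambda_0}{\lambda_b^2}\,dx.$$
The definition of $\lambda_b$ gives $\int q_b\,dF=E(R_b|H)$. The second rule therefore yields $\mathbb Pg(\hat R-R_b)\simeq-\Gamma(gq_b)$.

The functions $q_b$ are uniformly bounded. For each $H$, $q_b\to q_0$ in $L^2[0,\tau]$, because $K$ generates an approximate identity, while $\lambda_b\to\lambda_0$ and $c_b\to1$ on $(0,\tau)$. The law of $H$ under $P$ is at most $C$ times its stationary law. The Cauchy–Schwarz inequality and dominated convergence now give
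$$\int_0^\tau\sup_H\|\Pi\{g(q_b-q_0)\}\|^2dx\le C\,P\|g\|^2\;P\int_0^\tau(q_b-q_0)^2dx\to0.$$
Hence $\Gamma(gq_b)\simeq\Gamma(gq_0)$ by (a).

Finally, put $t_x=\min(x,\tau-x)/b$. Taylor's formula and the symmetry of $K$ give, for $x\le\tau$,
$$|\lambda_b-\lambda_0|(x)\le Cb^2+C\int_{|t|>t_x}(\iota+b|t|)K(t)\,dt,$$
where $\iota=1$ for the plain kernel and $\iota=0$ for the normalized kernel. The set $\{x:t_x<|t|\}$ has length at most $2b|t|$. Therefore
$$\int_0^\tau|\lambda_b-\lambda_0|\,dx\le C(\iota b+b^2),\qquad \int_0^\tau\min(x,\tau-x)|\lambda_b-\lambda_0|\,dx\le Cb^2.\tag{S.3}$$
In particular, $b^{-1/2}g(R_b-R_0)$ has bounded second moments. Lemma 1(a) gives $(\mathbb P-P)g(R_b-R_0)\simeq0$, which completes (c). ∎

### S4. Proof of Theorem 1

*Deterministic bounds.* Since $V$ is bounded, (3.1) and (A4) place $Q$ in a Hölder ball of order $p$. Choose $\theta^*$ with $\sup|Q-\xi^\top\theta^*|\le\alpha=CL^{-p/(d+1)}$. By hypothesis, $\alpha(1+\|\zeta\|^{-1})=o(N^{-1/2})$.

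By (A5), $E\,\xi(W_j)^{\otimes2}\preceq CI$. By (A6), for every vector $a$,
$$a^\top Da\ge\tfrac12P[(a^\top\xi)^2-\{a^\top E(U|W)\}^2]\ge c\|a\|^2.$$
Condition (A6) also gives $P\,E(U|W)^{\otimes2}\preceq CI$. Thus $D$ and $D^{-1}$ have bounded operator norms.

Put $v=\sigma^{-1}(D^\top)^{-1}\zeta$. Then $v^\top\Omega v=1$, so $\|v\|\le C$ and $\|\zeta\|\le C\sigma$. Both $g_1=v^\top\xi$ and $g_2=L^{-1/2}\xi$ are regular.

*The matrix.* For regular $g$, apply Lemma 1(a) to $g(\xi-U)^\top$, and Lemma 4(a,b) to $L^{-1/2}g\gamma^x\xi_\pi(S',x)^\top$. Together they give
$$\mathbb Pg(\xi-\hat U)^\top-Pg(\xi-U)^\top=O_p\{(L\log N/N)^{1/2}\}.$$
Taking $g=g_1$ and $g=g_2$, we obtain
$$\|v^\top(\hat D-D)\|=O_p\{(L\log N/N)^{1/2}\},\qquad \|\hat D-D\|=O_p\{L(\log N/N)^{1/2}\}=o_p(1).\tag{S.4}$$
So $\hat D$ is invertible with probability tending to one, and $\hat D^{-1}$ has operator norm $O_p(1)$.

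*The residual.* Let $\hat\varepsilon=\hat R+(\hat U-\xi)^\top\theta^*$, so that $\hat D(\hat\theta-\theta^*)=\mathbb P\xi\hat\varepsilon$. This residual is within $2\alpha$ of $\varepsilon+(\hat R-R_0)+\int\varphi\,d(\hat F-F)$. For regular $g$, Lemma 4 therefore gives
$$\mathbb Pg\hat\varepsilon\simeq\mathbb P\psi(g)+Pg(R_b-R_0).\tag{S.5}$$
By (3.1), the summands $\psi_j(g)$ are martingale differences, and $\|\psi(g)\|\le C(1+\|g\|)$. By (S.3),
$$\|P\xi(R_b-R_0)\|\le C\sup_H\int_0^\tau|r|\,|\lambda_b-\lambda_0|\,dx\le Cb.\tag{S.6}$$
Taking $g=g_2$ in (S.5) now gives $\|\hat\theta-\theta^*\|=O_p\{(L/N)^{1/2}+b\}$.

*The limit.* We have the exact identity
$$\sigma^{-1}\{\hat V(\mathcal G)-V(\mathcal G)\}=\mathbb Pg_1\hat\varepsilon-v^\top(\hat D-D)(\hat\theta-\theta^*)+\sigma^{-1}\{\zeta^\top\theta^*-V(\mathcal G)\}.$$
The last term has absolute value at most $C\alpha/\|\zeta\|$, so it is negligible. By (S.4), $N^{1/2}$ times the middle term is
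$$O_p\{L(\log N/N)^{1/2}+(b^2L\log N)^{1/2}\}=o_p(1).$$
Hence (S.5) gives
$$\sigma^{-1}\{\hat V(\mathcal G)-V(\mathcal G)-B\}\simeq\mathbb P\psi(g_1).$$

The martingale differences $d_j=N^{-1/2}\psi_j(g_1)$ are bounded by $C(L/N)^{1/2}\to0$. Since $P\psi(g_1)^2=v^\top\Omega v=1$, Lemma 1(a) with $\kappa=L$ gives $\sum_jd_j^2\to1$ in probability. These two properties imply $\sum_jd_j\xrightarrow{d}\mathcal N(0,1)$ (McLeish, 1974, Theorem 2.3). This proves the first assertion, and the criterion for (3.5) follows.

Finally, $B/\sigma=v^\top P\xi(R_b-R_0)$. In each of the two cases listed in the theorem, (S.3) improves the bound (S.6) to $Cb^2=o(N^{-1/2})$. This proves (3.5) in those cases. ∎
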